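\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\APO}{\texttt{APO}}

\begin{document}

\title{A Midpoint Proof of the Sub-optimality Bound for Active Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Midpoint Proof for Active Preference Optimization}
\institute{}
\maketitle

\begin{abstract}
Active Preference Optimization (\APO), due to Das, Chakraborty, Pacchiano and
Ray Chowdhury, decides which comparisons to show to a human labeller when labels
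are scarce. Their main theorem states that, under a $d$-dimensional
Bradley--Terry--Luce model with non-linearity constant $\kappa$, the policy learned
from $T$ labels has sub-optimality gap $\widetilde O(d\sqrt{\kappa/T})$. The known
routes to this bound combine martingale confidence sets with a self-concordance
analysis of the log-loss. We give a self-contained proof that uses neither. The idea
is to evaluate the likelihood halfway between the estimate and the true parameter.
There, the identity $(1+p^2)(1+q^2)=(1+pq)^2+(p-q)^2$ produces the estimation error
in the very norm that the algorithm uses to choose its queries. Markov's inequality
and a telescoping determinant complete the argument. The algorithm is unchanged, the
constants are explicit, and the dependence on the parameter norm $S$ improves from
$S^{3/2}$ to $S$. A short extension makes this dependence logarithmic.
\end{abstract}

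\section{Introduction}

In Reinforcement Learning from Human Feedback (RLHF), a reward model is fitted to
human comparisons between pairs of responses. Each comparison has a price, so it
matters which ones are requested. Das et al.~\cite{das} study this question under the
Bradley--Terry--Luce (BTL) model. Their algorithm \APO{} repeatedly computes the
maximum likelihood estimate (MLE) and requests the comparison that is most uncertain
according to the Hessian of the log-loss at that estimate. Their main
theorem~\cite[Theorem~3 and Appendix~C]{das} says that, with regularizer
$\lambda=1/(4S^2(2+2S)^2)$ and probability at least $1-\delta$, the sub-optimality gap
obeys
\begin{equation}\label{eq:original}
R(T)\le C S^{3/2}\sqrt{\Big(d\log\frac{ST}{d}+\log\frac T\delta\Big)
\log\Big(1+\frac{T}{\lambda\kappa d}\Big)\frac{\kappa d}{T}}\;.
\end{equation}

The delicate feature of~\eqref{eq:original} is the square root on $\kappa$, a quantity
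that can be exponential in $S$. To obtain it, one bounds the error of the MLE in the
Hessian norm at the MLE itself, on adaptively collected data, with no factor of
$\kappa$. Nearly all of the original proof is spent on this step. We show that it
takes only elementary algebra and a finite sum.

\subsection{Overview of Main Results}

Our first result is a proof of the theorem from first principles.

\begin{result}[Sub-optimality gap of \APO]
The bound~\eqref{eq:original} holds with $C=39$ and with $S$ in place of $S^{3/2}$,
whenever $S\ge1$ and $ST\ge 2d$.
\end{result}

This is a special case of Theorem~\ref{thm:main}, which is valid for all
$S,\lambda>0$ and $T\ge1$. The two side conditions concern only the way
\eqref{eq:original} is written: as $S\to0$ that formula cannot hold for any algorithm,
and for $ST<2d$ it is trivial or degenerate (Appendix~\ref{app:range}).
Applying our argument to a shorter segment gives more.

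\begin{result}[No polynomial factor in $S$]
With high probability, the gap of \APO{} is
$\widetilde O(d\sqrt{\kappa/T}+\kappa d^2/T)$, where $S$ enters only through $\kappa$
and logarithms.
\end{result}

\subsection{Comparison with Prior Work}

The proof in~\cite{das} imports two results of Lee, Yun and Jun~\cite{lee-a}. One is a
likelihood confidence set, which rests on Freedman's inequality and a regret bound
for online logistic regression~\cite{foster}. The other is an error bound in the
Hessian norm at the true parameter. A further self-concordance inequality, proved by
a numerical case analysis, then moves the Hessian to the MLE.

The shortest earlier route that we know replaces all of this by the later confidence
ellipsoid of the same authors~\cite[Theorems~3.1 and~3.2]{lee-b}. It has two halves.
The probabilistic half uses a mixture martingale, Ville's inequality, and the
Donsker--Varadhan formula with a shrunken uniform posterior; see
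also~\cite{clerico,kirschner}. The analytic half uses Taylor's formula with integral
remainder, the first-order optimality condition, and a self-concordance lemma to bound
the remainder~\cite{abeille,bach}. Self-concordance remains the working tool in recent
papers~\cite{liu,zou}.

We replace the analytic half by one algebraic identity (Lemma~\ref{lem:midpoint}), and
the probabilistic half by a sum over label sequences followed by Markov's inequality.
No integral, gradient or maximal inequality remains. The ellipsoid of~\cite{lee-b} has
two advantages over ours: it is valid for an unbounded horizon, which \APO{} does not
need, and it leads to a factor $\sqrt S$ rather than $S$, which
Theorem~\ref{thm:local} recovers.

Several of our ingredients are classical. The sum over label sequences is
Shtarkov's~\cite{shtarkov}. It is combined with Markov's inequality
in~\cite{awasthi,chardon}, and covering bounds for likelihood ratios on adaptive data
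appear in~\cite{omle}. The ratio in Lemma~\ref{lem:midpoint} is the squared Hellinger
affinity of two Bernoulli laws, a standard tool for analysing the
MLE~\cite{wong,zhang}. Clerico et al.~\cite[Section~2.3]{clerico} build confidence sets
from the same midpoint gap, and note that these relax to ellipsoids under strong
convexity; in our setting that relaxation would cost a factor of $\kappa$. In a similar
spirit to ours, Kim et al.~\cite{kim} combine a likelihood bound with a pointwise
sigmoid inequality for on-policy preference learning. The passage from estimation
error to sub-optimality is that of~\cite{das}, with the elliptic potential argument
of~\cite{abbasi}. Our contribution is the observation that the midpoint gap directly
dominates the Hessian norm at the MLE, so that self-concordance can be dropped.

\section{Problem Setup}

We use the model of~\cite{das}. Action $a\in\cA$ in context $x\in\cX$ has reward
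$\phi(x,a)^\top\theta^*$, with $\phi$ known and $\theta^*\in\RR^d$ unknown. A comparison
is described by its feature difference, an element of
\[
\cZ=\{\phi(x,a)-\phi(x,a'):x\in\cX,\ a,a'\in\cA\}.
\]
In round $t$ the learner selects $z_t\in\cZ$ and receives $y_t\in\{0,1\}$. Given the
past, $y_t=1$ with probability $\sigma(z_t^\top\theta^*)$, where
$\sigma(u)=1/(1+e^{-u})$. We write $\dot\sigma(u)=\sigma(u)\sigma(-u)$ and
$\norm{v}_A^2=v^\top Av$.

\begin{assumption}[Boundedness]\label{ass:bounded}
All features satisfy $\norm{\phi(x,a)}\le1$, and $\theta^*$ belongs to
$\Theta=\{\theta\in\RR^d:\langle\mathbf 1,\theta\rangle=0,\ \norm\theta\le S\}$.
\end{assumption}

In particular, $\norm z\le2$ on $\cZ$. The non-linearity constant is
$\kappa=\sup_{z\in\cZ,\theta\in\Theta}1/\dot\sigma(z^\top\theta)$, which is at least $4$.

\textbf{Algorithm.} The likelihood of the labels $y=(y_1,\dots,y_{t-1})$ is
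\[
P_\theta(y)=\prod\nolimits_{s<t}\sigma\big((2y_s-1)z_s^\top\theta\big).
\]
For $t=1,\dots,T$, starting from $\hth_1=0$, \APO{} computes
\[
\hth_t\in\operatorname*{argmax}_{\theta\in\Theta}P_\theta(y),\qquad
G_t=\sum_{s<t}\dot\sigma(z_s^\top\hth_t)z_sz_s^\top,\qquad H_t=G_t+\lambda I,
\]
and queries a $z_t\in\cZ$ that maximizes $\norm{z}_{H_t^{-1}}$. Its output $\pi_T(x)$
maximizes $\phi(x,a)^\top\bar\theta$ over $a$, where
$\bar\theta=\frac1T\sum_{t=1}^T\hth_t$. As in~\cite{das}, the maxima are assumed to be
attained. Ties are broken by a fixed rule (if they are broken at random, condition on
the seed). Thus $z_t$ and $\hth_t$ are functions of $y_1,\dots,y_{t-1}$.

\textbf{Performance Measure.} The sub-optimality gap is
\[
R(T)=\max_{x\in\cX}\max_{a\in\cA}\big(\phi(x,a)-\phi(x,\pi_T(x))\big)^\top\theta^*.
\]

\section{Our Approach: The Likelihood at the Midpoint}

Throughout, $\Delta_t=\theta^*-\hth_t$ and
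\[
\beta=d+d\log\Big(1+\frac{4ST}{d}\Big)+\log\frac T\delta,\qquad
\Lambda=d\log\Big(1+\frac{4T}{\lambda\kappa d}\Big).
\]

\subsection{Sub-optimality Gap of \APO}

\begin{theorem}[Sub-optimality gap of \APO]\label{thm:main}
Let $S,\lambda>0$, $T\ge1$ and $\delta\in(0,1]$, and put
$B=(2+4S)^2\beta+4\lambda S^2$. Under Assumption~\ref{ass:bounded}, with probability at
least $1-\delta$,
\[
R(T)\le\sqrt{2\kappa B\Lambda/T}\;.
\]
\end{theorem}

\textbf{Comparison with the original bound.} Take $\lambda$ as in~\cite{das}, so that
$4\lambda S^2\le1$, and let $S\ge1$ and $r=ST/d\ge2$. Then $B\le37S^2\beta$ and
$\Lambda\le4d\log(1+T/(\lambda\kappa d))$. Since $e(1+4r)\le r^5$, we also have
$\beta\le5(d\log r+\log(T/\delta))$. As $2\cdot37\cdot4\cdot5<39^2$, Result~1 follows.

\medskip
The proof starts from an inequality between numbers.

\begin{lemma}[Midpoint inequality]\label{lem:midpoint}
For all $u,v\in\RR$,
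\[
\frac{\sigma(u)\,\sigma(v)}{\sigma\big(\frac{u+v}2\big)^2}
\le1-\frac{\dot\sigma(u)\,(u-v)^2}{(2+|u-v|)^2}\;.
\]
\end{lemma}

\begin{proof}
Let $h=\max(u,v)$ and $\ell=\min(u,v)$. With $p=e^{-\ell/2}$ and $q=e^{-h/2}$, the left
side equals
\[
\frac{(1+pq)^2}{(1+p^2)(1+q^2)}=1-\frac{(p-q)^2}{(1+p^2)(1+q^2)}
=1-\sigma(h)\sigma(-\ell)\big(1-e^{-|u-v|/2}\big)^2.
\]
Since $\sigma$ is increasing, $\sigma(h)\sigma(-\ell)\ge\sigma(u)\sigma(-u)=\dot\sigma(u)$.
Finally, $1-e^{-x}\ge x/(1+x)$ for $x\ge0$.\qed
\end{proof}

So if the MLE were far from $\theta^*$, their midpoint would be far more likely than
$\theta^*$. The next proof shows that, with high probability, no parameter is.

\begin{lemma}[Estimation error]\label{lem:error}
With probability at least $1-\delta$, we have $\norm{\Delta_t}_{H_t}^2\le B$ for all
$t\le T$.
\end{lemma}

\begin{proof}
Fix $t\le T$. Suppose that $\theta\in\Theta$ satisfies $|z_s^\top(\theta-\hth_t)|\le M$
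for all $s<t$, and let $m=(\theta+\hth_t)/2\in\Theta$. Apply Lemma~\ref{lem:midpoint}
with $u=(2y_s-1)z_s^\top\hth_t$ and $v=(2y_s-1)z_s^\top\theta$, and multiply over $s<t$.
As $\dot\sigma$ is even and $1-x\le e^{-x}$, we get
\begin{equation}\label{eq:midpoint}
\exp\bigg(\frac{\norm{\theta-\hth_t}_{G_t}^2}{(2+M)^2}\bigg)
\le\frac{P_m(y)^2}{P_{\hth_t}(y)P_\theta(y)}\le\frac{P_{\hth_t}(y)}{P_\theta(y)}\;,
\end{equation}
where the last step holds because $\hth_t$ maximizes the likelihood over $\Theta$.

Next let $\eta=d/(2T)$, and let $\cN$ be a maximal $\eta$-separated subset of the ball
$\{\norm\theta\le S\}$. The open balls of radius $\eta/2$ around its points are disjoint
and lie in a ball of radius $S+\eta/2$, so $|\cN|\le(1+4ST/d)^d$. By maximality, each
point of the ball is within $\eta$ of $\cN$. Moving $\theta$ by at most $\eta$ changes
$\log P_\theta(y)$ by at most $2T\eta=d$, since $\log\sigma$ is $1$-Lipschitz. Also
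$\sum_yP_\theta(y)=1$ for each fixed $\theta$: as $z_s$ depends only on earlier labels,
we can sum out $y_{t-1},\dots,y_1$ in turn. The labels have law $P_{\theta^*}$, so
\[
\EE\bigg[\max_{\norm\theta\le S}\frac{P_\theta(y)}{P_{\theta^*}(y)}\bigg]
=\sum_y\max_{\norm\theta\le S}P_\theta(y)
\le e^d\sum_{\theta\in\cN}\sum_yP_\theta(y)=e^d|\cN|\le\frac\delta T\,e^\beta.
\]
By Markov's inequality and a union bound over $t$, the event
\begin{equation}\label{eq:event}
\cE=\Big\{\max_{\norm\theta\le S}P_\theta(y_1,\dots,y_{t-1})
\le e^\beta P_{\theta^*}(y_1,\dots,y_{t-1})\ \text{ for all }t\le T\Big\}
\end{equation}
has probability at least $1-\delta$. On $\cE$, inequality~\eqref{eq:midpoint} with
$\theta=\theta^*$ and $M=4S$ gives $\norm{\Delta_t}_{G_t}^2\le(2+4S)^2\beta$. Adding
$\lambda\norm{\Delta_t}^2\le4\lambda S^2$ proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
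Let $\varepsilon_t=\sup_{z\in\cZ}|z^\top\Delta_t|\le4S$. Every
$z=\phi(x,a)-\phi(x,\pi_T(x))$ has $z^\top\bar\theta\le0$, and hence
$z^\top\theta^*\le\frac1T\sum_tz^\top\Delta_t$. Therefore
\begin{equation}\label{eq:average}
R(T)\le\frac1T\sum_{t=1}^T\varepsilon_t .
\end{equation}
Put $V_t=\kappa\lambda I+\sum_{s<t}z_sz_s^\top$ and $w_t=\norm{z_t}_{V_t^{-1}}^2$. The
definition of $\kappa$ gives $V_t\preceq\kappa H_t$. By Cauchy--Schwarz and the choice
of $z_t$,
\begin{equation}\label{eq:greedy}
\varepsilon_t^2\le\norm{z_t}_{H_t^{-1}}^2\norm{\Delta_t}_{H_t}^2
\le\kappa w_t\norm{\Delta_t}_{H_t}^2 .
\end{equation}
We have $\det V_{t+1}=(1+w_t)\det V_t$, and $\det V_{T+1}\le(\kappa\lambda+4T/d)^d$ by the
AM--GM inequality for the eigenvalues. Hence
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\min(1,w_t)\le2\sum_{t=1}^T\log(1+w_t)
=2\log\frac{\det V_{T+1}}{\det V_1}\le2\Lambda .
\end{equation}
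On the event of Lemma~\ref{lem:error}, inequality~\eqref{eq:greedy} and
$\varepsilon_t^2\le16S^2\le B$ give $\varepsilon_t^2\le\kappa B\min(1,w_t)$. By
\eqref{eq:average} and~\eqref{eq:potential},
$R(T)^2\le\frac1T\sum_t\varepsilon_t^2\le2\kappa B\Lambda/T$.\qed
\end{proof}

\begin{remark}[Inexact estimates and non-convex constraints]
The first inequality in~\eqref{eq:midpoint} uses neither optimality nor convexity. Let
$\Theta$ be any subset of the ball that contains $\theta^*$, and let $\hth_t\in\Theta$ be
any estimate that is at least as likely as $\theta^*$. For $\theta=\theta^*$, the middle
term of~\eqref{eq:midpoint} is then at most $e^{2\beta}$ on $\cE$. So
Theorem~\ref{thm:main} continues to hold, with $2\beta$ in place of $\beta$.
\end{remark}

\subsection{Removing the Polynomial Factor in $S$}

The factor $S$ in Theorem~\ref{thm:main} comes from taking $M=4S$
in~\eqref{eq:midpoint}. We can take $M=1$ instead if we move only part of the way from
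$\hth_t$ to $\theta^*$. Localization of this kind is familiar in logistic
regression~\cite{bach}, and polynomial factors in the parameter norm have been removed
for other algorithms in~\cite{kim,lee-b}. Here it gives the following bound, proved in
Appendix~\ref{app:local}.

\begin{theorem}[Localized bound]\label{thm:local}
In the setting of Theorem~\ref{thm:main}, suppose that $4\lambda S^2\le1$, and put
$A=20\kappa\beta\Lambda/T$. With probability at least $1-\delta$,
\[
R(T)\le\min\Big\{\sqrt A+A,\ \sqrt{(1+2S)A}\Big\}.
\]
\end{theorem}

\section{Conclusion}

We proved the $\widetilde O(d\sqrt{\kappa/T})$ guarantee for \APO{} using an identity for
the sigmoid, a sum over label sequences and a telescoping determinant. The estimation
bound in Lemma~\ref{lem:error} does not depend on the rule that selects the queries.
It can therefore be used for other algorithms that fit a constrained logistic MLE to
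adaptively collected data.

\appendix

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Work on the event $\cE$ of~\eqref{eq:event}, and let
$\theta=\hth_t+\Delta_t/(1+\varepsilon_t)\in\Theta$. Since the log-likelihood is concave,
$P_{\hth_t}(y)/P_\theta(y)\le e^{\beta/(1+\varepsilon_t)}$. Inequality~\eqref{eq:midpoint}
applies with $M=1$ and gives $\norm{\Delta_t}_{G_t}^2\le9(1+\varepsilon_t)\beta$. As
$\lambda\norm{\Delta_t}^2\le1\le\beta$, it follows that
$\norm{\Delta_t}_{H_t}^2\le10(1+\varepsilon_t)\beta$.

Let $\psi(x)=x^2/(1+x)$, which is convex and increasing on $[0,\infty)$.
By~\eqref{eq:greedy}, $\psi(\varepsilon_t)\le10\kappa\beta w_t$. Moreover,
$1/\dot\sigma(u)=2+e^u+e^{-u}\ge|u|$, so $\psi(\varepsilon_t)\le\varepsilon_t\le2\kappa$.
Combining these bounds with \eqref{eq:average}, Jensen's inequality
and~\eqref{eq:potential},
\[
\psi(R(T))\le\frac1T\sum_{t=1}^T\psi(\varepsilon_t)
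\le\frac{10\kappa\beta}{T}\sum_{t=1}^T\min(1,w_t)\le A .
\]
Thus $R(T)^2\le A(1+R(T))$. Solving this quadratic inequality gives the first bound, and
substituting $R(T)\le2S$ on the right gives the second.\qed

\section{The Range of Parameters in the Original Bound}\label{app:range}

This appendix is not needed for the proofs. It explains the side conditions in
Result~1.

\textbf{Small $S$.} If $S_0\le S\le1$ and $ST\ge2d$, then $B\le37\beta$, and
Theorem~\ref{thm:main} gives~\eqref{eq:original} with $C=39S_0^{-3/2}$. No algorithm
satisfies~\eqref{eq:original} with a single constant for all $S>0$. To see this, take
$d=2$, one context, and two actions with features $\pm v$, where $v=(1,-1)/\sqrt2$. Let
$S=1/(2\sqrt T)$ and $\theta^*=\pm Sv$. Each label contributes at most
$2S\tanh S\le2S^2$ to the Kullback--Leibler divergence between the two cases, for a
total of at most $1/2$. By Pinsker's inequality, in one of the cases the learner outputs
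the wrong action with probability at least $1/4$, and then $R(T)=2S$. But for
$\delta=1/5$, the right side of~\eqref{eq:original} is
$O(S^{3/2}\sqrt{(\log T)/T})=o(S)$ as $T\to\infty$.

\textbf{Small $T$.} Let $S\ge1$ and $ST<2d$. The factor $d\log(ST/d)+\log(T/\delta)$
in~\eqref{eq:original} can now be zero or negative, so it has to be truncated from
below, say at $1$. The bound is then trivial. Indeed, $x=\kappa d/T$ exceeds $2$ and
$1/\lambda\ge64$. Since $x\log(1+64/x)$ is increasing, we have
$x\log(1+1/(\lambda x))\ge2\log33>4$. Hence for $C\ge1$ the right side
of~\eqref{eq:original} exceeds $2S$, which bounds the gap of every policy.

\end{document}
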